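# Nonconvex optimization using least curvature within a random continuation: strict local minimizers in smoothed polynomial time

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper studies the minimization of a twice continuously differentiable function to which a random linear term, for instance a Gaussian one with standard deviation σ, has been added. Suppose that the initial level set lies in a ball of radius R, and that the Hessian is ρ-Lipschitz on the concentric ball of radius 4R, with ρR² ≥ σ. We give a randomized method that, except with probability δ, reaches a point from which Newton's method converges quadratically to a strict local minimizer of the perturbed function. In exact arithmetic and dimension n it needs O((nρR²/σ)³δ⁻⁷) evaluations, and log₂log₂(R/ε) further steps locate the minimizer within distance ε. No assumption is made on the critical points. A version that needs none of the constants also has a polynomial bound. On every instance, perturbed or not, that version retains the convergence to second-order critical points of an underlying linesearch method.

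*Keywords:* Newton's method; Unconstrained optimization; Negative curvature; Smoothed analysis

## 1. Introduction

We are interested in computing local solutions of

$$\min_x\; f(x)+c^{\mathrm T}x, \tag{1}$$

where $f:\mathbb R^n\to\mathbb R$ has continuous second derivatives and the vector $c$ is part of the data. We write $g_c$ for the gradient of the objective, $H$ for its Hessian and $\lambda(x)$ for the smallest eigenvalue of $H(x)$.

Linesearch methods that pair a Newton-type direction with a direction of negative curvature were developed by McCormick [12], Moré and Sorensen [13] and Gould et al. [8], among others. Olivares, Moguerza and Prieto [16] let each iteration decide which of the two directions to use. For a compact level set and a Lipschitz Hessian, their Theorem 1 gives

$$g_c(x_k)\to0,\qquad \min\{\lambda(x_k),0\}\to0, \tag{2}$$

the second limit being stated under a further hypothesis on the critical points. The theorem provides no rate, and (2) expresses only necessary conditions for a minimizer.

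Later work has made (2) quantitative. Nesterov and Polyak [15], and Royer and Wright [18] for a linesearch, reach $\|g_c\|\le\varepsilon$ and $\lambda\ge-\sqrt\varepsilon$ in $O(\varepsilon^{-3/2})$ iterations. Carmon et al. [4] show that this order is optimal among dimension-free worst-case bounds. With Lipschitz third derivatives, He and Zhang [10] lower the exponent to $4/3$, up to logarithms. These bounds are exponential in the number of digits requested, and the points obtained need not be near a local minimizer.

A logarithmic or doubly logarithmic dependence on $\varepsilon$ is known when all critical points are nondegenerate in a quantified sense; see Paternain et al. [17], Goyens and Royer [9] and the related method of Dragomir et al. [6]. By Sard's theorem, all critical points of (1) are nondegenerate for almost every $c$. These two facts do not combine into a polynomial bound. In Section 6.1 the degree of nondegeneracy is exponentially small in $n$ for *every* $c$ in a cube.

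Our aim is to show that a polynomial bound holds nevertheless when $c$ is random. The method finds a point satisfying the *sufficient* second-order conditions for (1), and the accuracy enters its cost only through an additive term $\log\log(1/\varepsilon)$. This is a smoothed analysis in the sense of Spielman and Teng [19], with a tail bound of the type used by Beier and Vöcking [2]. Polynomial smoothed bounds are known for discrete local search problems such as local max-cut on complete graphs [1], and for complex polynomial systems [3]. We know of no earlier one for local minimizers of general smooth functions.

The method moves the linear term along a random path that ends at $c$, and follows it with two directions. One is the Newton direction. The other is a direction of least curvature, which is used even when that curvature is positive. Wherever the curvature is small, a random change in the linear term creates descent. The total descent is limited, so the curvature is rarely small. A random path length then makes the last point of the path behave like a typical one.

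Several of these ideas have precedents. Randomized continuation appears in Chow et al. [5] and in [3], random linear tilts in Eldan's stochastic localization [7], and random escape from saddle points in Jin et al. [11]. The isolation lemma [14, 2] states that a random linear term separates a *global* minimizer from its competitors. Lemma 3 below plays that role for the points visited by a local method.

Section 2 fixes the assumptions and the two directions. Section 3 analyzes the search along a random path, and Section 4 derives the main theorem. Section 5 gives an algorithm that needs no constants and preserves (2). Section 6 contains two examples, and Section 7 some conclusions.

## 2. Basic definitions and search directions

Let $x_0$ be the initial point. For $b\in\mathbb R^n$, which we call a *tilt*, define

$$f_b(x)=f(x)-f(x_0)+b^{\mathrm T}(x-x_0),\qquad g_b(x)=\nabla f(x)+b .$$

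Problem (1) is the minimization of $f_c$, and $f_b(x_0)=0$ for all $b$. An *evaluation* returns $f_c$, $g_c$ and $H$ at one point. It also determines $f_{c+w}$ and $g_{c+w}$ at that point for any known $w$, without knowledge of $c$. Norms are Euclidean or spectral, and arithmetic is exact.

Fix $R>0$, and let $\mathscr B$ be the closed ball with center $x_0$ and radius $4R$. Put

$$\mathscr C=\{b:\ f_b(x)\le0\Rightarrow\|x-x_0\|\le R\},\qquad D(b)=-\min_{\mathscr B}f_b .$$

The function $D$ is $4R$-Lipschitz. For $b\in\mathscr C$ it equals the initial optimality gap of $f_b$. The following assumptions are used only where they are named.

**A1.** $c\in\mathscr C$, that is, the initial level set of (1) lies within distance $R$ of $x_0$.

**A2.** $H$ is $\rho$-Lipschitz on $\mathscr B$.

**A3.** The vector $c$ is random, and for every Borel set $E$ and every $w\in\mathbb R^n$,

$$|\mathbb P(c\in E)-\mathbb P(c+w\in E)|\le\|w\|/\sigma .$$

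Assumption A3 holds for $N(0,\sigma^2I)$ and for the uniform distribution on a cube of side $\sigma\sqrt n$. The function $f$ and the point $x_0$ do not depend on $c$. We denote by $\Delta$ a finite positive upper bound for $\mathbb E D(c)$. When $c$ is random A1 is an event, and we shall bound the probability that A1 holds and the method fails.

The search uses a curvature threshold $\mu>0$ and a steplength $r>0$, related by the following condition.

**C1.** $r\le R$, and $\|H(x)-H(y)\|\le\mu/8$ whenever $x,y\in\mathscr B$ and $\|x-y\|\le2r$.

By uniform continuity, C1 holds for all sufficiently small $r$. Under A2 it holds if $r\le\min\{R,\mu/(16\rho)\}$. It implies that, for $x,x+h\in\mathscr B$ and $\|h\|\le2r$,

$$\Big|f_b(x+h)-f_b(x)-g_b(x)^{\mathrm T}h-\tfrac12h^{\mathrm T}H(x)h\Big|\le\frac{\mu}{16}\|h\|^2. \tag{3}$$

### 2.1. The Newton direction

If $\lambda(y)>0$, let $s_b(y)=-H(y)^{-1}g_b(y)$. We call $y$ a *$(\mu,r)$-Newton point* of $f_b$ if

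$$f_b(y)\le0,\qquad\lambda(y)\ge\mu,\qquad\|s_b(y)\|\le r .$$

This can be tested with one evaluation. The next result is a form of the classical Newton–Kantorovich argument.

**Lemma 1.** *Let C1 hold, let $b\in\mathscr C$, and let $y^0$ be a $(\mu,r)$-Newton point of $f_b$. The iterates $y^{i+1}=y^i+s^i$, with $s^i=s_b(y^i)$, satisfy*

$$f_b(y^i)\le0,\qquad\lambda(y^i)\ge7\mu/8,\qquad\|s^i\|\le7^{-i}r. \tag{4}$$

*They converge to a point $x^*$ with $g_b(x^*)=0$, $\lambda(x^*)\ge7\mu/8$ and $f_b(x^*)\le0$. If A2 holds and $16\rho r\le\mu$, then*

$$\|y^i-x^*\|\le R\,2^{-2^i}\qquad(i\ge1). \tag{5}$$

**Proof.** Since $\|y^0-x_0\|\le R$, the ball of radius $2r$ about $y^0$ lies in $\mathscr B$. By C1, $\lambda\ge7\mu/8$ on that ball.

Suppose that (4) holds up to index $i$. Then $\|y^{i+1}-y^0\|\le7r/6$, so $\lambda(y^{i+1})\ge7\mu/8$. From

$$g_b(y^{i+1})=\int_0^1\big(H(y^i+ts^i)-H(y^i)\big)s^i\,dt \tag{6}$$

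we obtain $\|g_b(y^{i+1})\|\le\mu\|s^i\|/8$, and hence $\|s^{i+1}\|\le\|s^i\|/7$. By (3),

$$f_b(y^{i+1})-f_b(y^i)\le-\tfrac12(s^i)^{\mathrm T}H(y^i)s^i+\tfrac{\mu}{16}\|s^i\|^2\le0 .$$

This proves (4). The steps are summable, and the properties of the limit follow by continuity.

Under A2 and $16\rho r\le\mu$, identity (6) gives

$$\|s^{i+1}\|\le\frac{4\rho}{7\mu}\|s^i\|^2\le\frac{\|s^i\|^2}{28r}.$$

Thus $\|s^i\|\le28r\cdot28^{-2^i}$. Since $\|y^i-x^*\|\le\frac76\|s^i\|$ and $r\le R$, (5) follows. □

### 2.2. The direction of least curvature

Let $d(y)$ be an eigenvector of $H(y)$ for the eigenvalue $\lambda(y)$, scaled so that $\|d(y)\|=r$. Here and below, choices are made by fixed measurable rules.

**Lemma 2.** *Let C1 hold and put $\gamma=\mu r^2/3$.*

*(a) Suppose that $\lambda(y)\ge\mu$ and that $s=s_b(y)$ has $\|s\|>r$. If $y$ and $z=y+rs/\|s\|$ lie in $\mathscr B$, then $f_b(y)-f_b(z)\ge\gamma$.*

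*(b) Suppose that $\|y-x_0\|\le R$ and $\lambda(y)<\mu$. If $b=\bar b+2\mu r\xi$, with $\bar b$ fixed and $\xi\sim N(0,I)$, then*

$$\mathbb E\Big[f_b(y)-\min_\pm f_b(y\pm d(y))\Big]\ge\gamma .$$

**Proof.** (a) With $\alpha=r/\|s\|<1$, (3) gives

$$f_b(y)-f_b(z)\ge\Big(\alpha-\frac{\alpha^2}2\Big)s^{\mathrm T}H(y)s-\frac{\mu r^2}{16}\ge\frac{\mu r^2}2-\frac{\mu r^2}{16}\ge\gamma .$$

(b) By (3), the quantity in brackets is at least $|g_b(y)^{\mathrm T}d(y)|-9\mu r^2/16$. The variable $g_b(y)^{\mathrm T}d(y)$ is normal with standard deviation $2\mu r^2$. Whatever its mean, its expected absolute value is at least $2\mu r^2\sqrt{2/\pi}>3\mu r^2/2$. □

## 3. The search along a random path

Fix a radius $Q$, and call a point *admissible* if it lies within distance $Q$ of $x_0$. Given tilts $b_1,b_2,\dots$, set $z_0=x_0$ and perform the following steps for $j=1,2,\dots$

- **S1.** Let $y_j$ minimize $f_{b_j}$ over the admissible points among $x_0$, $z_{j-1}$ and $z_{j-1}\pm d(z_{j-1})$.
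- **S2.** If $\lambda(y_j)\ge\mu$, the direction $s=s_{b_j}(y_j)$ has $\|s\|>r$, and $y_j+rs/\|s\|$ is admissible, let $z_j$ be that point. Otherwise let $z_j=y_j$.

Each iteration needs at most three new evaluations. The points $y_j$ and $z_j$ are admissible and depend only on $b_1,\dots,b_j$. Also $f_{b_j}(y_j)\le0$, because $x_0$ is a candidate in S1.

For $\tau\ge2\mu r$, let $\theta=(1-4\mu^2r^2/\tau^2)^{1/2}$ and define

$$w_1\sim N(0,\tau^2I),\qquad w_{j+1}=\theta w_j+2\mu r\,\xi_{j+1}, \tag{7}$$

where the $\xi_j$ are independent standard normal vectors, independent of $w_1$. This Gaussian sequence has covariances $\mathbb E\,w_iw_j^{\mathrm T}=\tau^2\theta^{|i-j|}I$. It is therefore stationary and reversible, and $\mathbb E\|w_j\|\le\tau\sqrt n$.

The following lemma is the central estimate of the paper.

**Lemma 3.** *Let C1 hold, with $2R\le Q\le4R$ and $\tau\ge2\mu r$. Fix $v\in\mathbb R^n$ and run S1–S2 with $b_j=v+w_j$. Let $E_j$ be the event that $b_j\in\mathscr C$ and $y_j$ is not a $(\mu,r)$-Newton point of $f_{b_j}$. Then, for every $N\ge1$,*

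$$\frac1N\sum_{j=1}^N\mathbb P(E_j)\le\frac{48\mu R\sqrt n}{\tau}+\frac{3\,\mathbb E D(v+w_1)}{N\mu r^2}. \tag{8}$$

**Proof.** Denote the decreases obtained in the two steps by

$$G_j'=f_{b_j}(z_{j-1})-f_{b_j}(y_j),\qquad G_j''=f_{b_j}(y_j)-f_{b_j}(z_j).$$

We have $G_j'\ge0$ by construction and $G_j''\ge0$ by Lemma 2(a). Both are integrable, as all the points lie in $\mathscr B$. Let $\mathscr F_j$ be the σ-field generated by $w_1,\dots,w_j$. The points $y_j,z_j$ and the event $E_j$ are $\mathscr F_j$-measurable.

We first bound the decrease from below. On $E_j$ we have $\|y_j-x_0\|\le R$, so every point within distance $r$ of $y_j$ is admissible. There are two cases.

(i) If $\lambda(y_j)\ge\mu$, then $\|s_{b_j}(y_j)\|>r$, since $y_j$ is not a Newton point. The move in S2 is made, and $G_j''\ge\gamma$ by Lemma 2(a).

(ii) If $\lambda(y_j)<\mu$, then $z_j=y_j$, and both points $y_j\pm d(y_j)$ are candidates in the next iteration. Given $\mathscr F_j$, the tilt $b_{j+1}$ has the form required in Lemma 2(b), with $\bar b=v+\theta w_j$. Hence $\mathbb E[G_{j+1}'\mid\mathscr F_j]\ge\gamma$.

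It follows that $\gamma\,\mathbb P(E_j)\le\mathbb EG_j''+\mathbb EG_{j+1}'$, and so

$$\gamma\sum_{j=1}^N\mathbb P(E_j)\le\mathbb E\sum_{j=1}^{N+1}(G_j'+G_j''). \tag{9}$$

We now bound the decrease from above. Regrouping the terms by points gives

$$\sum_{j=1}^{N+1}(G_j'+G_j'')=f_{b_1}(z_0)-f_{b_{N+1}}(z_{N+1})+\sum_{j=1}^N(w_{j+1}-w_j)^{\mathrm T}(z_j-x_0). \tag{10}$$

Since $f_{b_1}(z_0)=0$ and (7) is stationary,

$$\mathbb E\big[f_{b_1}(z_0)-f_{b_{N+1}}(z_{N+1})\big]\le\mathbb ED(v+w_1). \tag{11}$$

The vector $\xi_{j+1}$ is independent of $z_j$, and $1-\theta\le1-\theta^2=4\mu^2r^2/\tau^2$. Therefore

$$\mathbb E\,(w_{j+1}-w_j)^{\mathrm T}(z_j-x_0)=-(1-\theta)\,\mathbb E\,w_j^{\mathrm T}(z_j-x_0)\le\frac{16\mu^2r^2R\sqrt n}{\tau}.$$

Insert these bounds in (10), use (9), and divide by $N\gamma$. □

The proof does not require the points $z_j$ to follow a continuous branch of minimizers. When a minimizer disappears and the search falls into another basin, the resulting decrease is already counted in (10). For this reason the number of critical points does not appear in (8).

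## 4. The perturbed problem

Lemma 3 concerns a typical point of the path, whereas (1) prescribes one particular tilt. We connect the two by drawing a path of random length that ends at $c$.

A *continuation run* with parameters $(Q,\tau,\mu,r,N)$ proceeds as follows. Its random draws are independent of each other and of $c$.

1. Draw $K$ uniformly from $\{1,\dots,N\}$, and draw $w_K\sim N(0,\tau^2I)$.
2. For $j=K-1,\dots,1$, set $w_j=\theta w_{j+1}+2\mu r\,\xi_j'$, with $\xi_j'\sim N(0,I)$.
3. Perform S1–S2 for $j=1,\dots,K$ with the tilts $b_j=c+w_j-w_K$, and return $y_K$.

Thus $b_K=c$. The run needs only the differences $b_j-c$, and it makes at most $3N+1$ evaluations. We say that it *succeeds* if $y_K$ is a $(\mu,r)$-Newton point of $f_c$.

**Theorem 1.** *Let $f$ be twice continuously differentiable, let $\delta\in(0,1)$ and $Q=2R$, and consider either of the following settings.*

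*(a) A3 holds, and*

$$\tau=\frac{\delta\sigma}{3\sqrt n},\qquad\mu=\frac{\delta^2\sigma}{432\,nR},\qquad N=\Big\lceil\frac{9(\Delta+2\sigma R)}{\delta\mu r^2}\Big\rceil .$$

*(b) The vector $c\sim N(0,\sigma^2I)$ is known to the method, which takes $w_K=c$ in step 1, and*

$$\tau=\sigma,\qquad\mu=\frac{\delta\sigma}{96\sqrt n\,R},\qquad N=\Big\lceil\frac{6\Delta}{\delta\mu r^2}\Big\rceil .$$

*Let $r$ satisfy C1. Then the probability that A1 holds and the run does not succeed is at most $\delta$. When A1 holds and the run succeeds, Newton's method from $y_K$ converges to a strict local minimizer $x^*$ of (1), with*

$$g_c(x^*)=0,\qquad H(x^*)\succeq\tfrac78\mu I,\qquad f_c(x^*)\le f_c(x_0).$$

*If A2 holds with $\rho R^2\ge\sigma$, one may take $r=\mu/(16\rho)$. The Newton iterates then satisfy (5), and in the two settings, respectively,*

$$N=O\Big(\frac{(\Delta+\sigma R)\,\rho^2n^3R^3}{\sigma^3\delta^7}\Big),\qquad N=O\Big(1+\frac{\Delta\,\rho^2n^{3/2}R^3}{\sigma^3\delta^4}\Big),$$

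*with absolute implied constants.*

**Proof.** In both settings $2\mu r\le2\mu R\le\tau$. By reversibility, the law of $(w_1,\dots,w_K)$ given $K$ is that of the first $K$ terms of (7).

Let $W=(K,w_1,\dots,w_K)$, and let $\varphi(v,W)$ be the indicator of $E_K$ when the tilts are $v+w_j$. For fixed $v$, the expectation $\mathbb E\varphi(v,W)$ is the left-hand side of (8). The probability that we have to bound is

$$p=\mathbb E\,\varphi(c-w_K,W).$$

In setting (b) we have $c-w_K=0$. Lemma 3 applies with $v=0$, and each term on the right of (8) is at most $\delta/2$.

In setting (a), $W$ is independent of $c$. Conditioning on $W$ and applying A3 gives

$$p\le\mathbb E\,\varphi(c,W)+\mathbb E\|w_K\|/\sigma .$$

Next condition on $c$ and apply Lemma 3 with $v=c$. Since $D(c+w_1)\le D(c)+4R\|w_1\|$, we find

$$p\le\frac{\tau\sqrt n}{\sigma}+\frac{48\mu R\sqrt n}{\tau}+\frac{3(\Delta+4R\tau\sqrt n)}{N\mu r^2}. \tag{12}$$

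This inequality holds for all parameters allowed in Lemma 3. For the stated ones, each term is at most $\delta/3$.

The claims on Newton's method follow from Lemma 1. Finally, $\mu\le\sigma/R$ and $\rho R^2\ge\sigma$ imply $\mu/(16\rho)\le R$. So this value of $r$ satisfies C1 under A2, and substitution gives the orders of $N$. □

Under A2, a better starting point removes the dependence on $\Delta$.

**Corollary 1.** *Let A2 and A3 hold, with $\rho R^2\ge\sigma$. Take $Q,\tau,\mu$ as in Theorem 1(a), and $r=\mu/(16\rho)$. Let $z_0$ minimize, over the admissible ball, the quadratic Taylor model of $f_{b_1}$ at $x_0$. Then the probability bound and the convergence conclusions of Theorem 1, including (5), hold with*

$$N=\Big\lceil\frac{27\rho R^3}{\delta\mu r^2}\Big\rceil=O\Big(\Big(\frac{n\rho R^2}{\sigma}\Big)^3\delta^{-7}\Big).$$

**Proof.** Let $m(b)$ be the minimum of $f_b$ on the admissible ball. The model has error at most $\rho Q^3/6$ there, so $f_{b_1}(z_0)\le m(b_1)+3\rho R^3$. Moreover $f_{b_{N+1}}(z_{N+1})\ge m(b_{N+1})$.

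In Lemma 3, stationarity gives $\mathbb Em(b_1)=\mathbb Em(b_{N+1})$. Hence (11) holds with $3\rho R^3$ on its right-hand side. The rest of that proof is unchanged, because $z_0$ depends only on $b_1$. The last term of (12) becomes $9\rho R^3/(N\mu r^2)\le\delta/3$. □

## 5. Random continuation search (RCS) algorithm

We now remove the need to know the constants, by trying powers of two. We also keep the guarantee (2) on instances that are not random. For this purpose, take any *base method* for (1), such as those of [13] or [16]. It maintains its own iterates, which the continuation does not alter. The algorithm below builds the sequence $\{x_k\}$ by appending points to it.

> **Random continuation search (RCS) algorithm**
>
> For stages $t=1,2,\dots$:
>
> 1. Perform one iteration of the base method and append its new iterate.
> 2. For each $(Q,\tau,\mu,r)\in\{2^{-t},2^{-t+1},\dots,2^t\}^4$ with $2\mu r\le\tau$:
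>    - Make a continuation run with $N=2^t$ and $z_0=x_0$. Call its output $y^0$ and set $i=0$.
>    - While $y^i$ is a $(2^{-i}\mu,4^{-i}r)$-Newton point of $f_c$: append $y^i$ if $\|g_c(y^i)\|\le2^{-t}$, set $y^{i+1}=y^i+s_c(y^i)$, and increase $i$ by one.

We call the inner loop a *Newton phase*. A phase that never stops produces the tail of $\{x_k\}$.

**Theorem 2.** *Let $f$ be twice continuously differentiable.*

*(a) For every $c$ and every outcome of the random draws, if the iterates of the base method satisfy (2), then so does $\{x_k\}$.*

*(b) Let A2 and A3 hold, with $\sigma\le1\le\min\{R,\rho,\Delta\}$. For $\delta\in(0,1)$, let $N$ be as in Theorem 1(a) with $r=\mu/(16\rho)$. Outside an event of probability at most $\delta$, A1 implies that $\{x_k\}$ converges quadratically to a point $x^*$ with*

$$g_c(x^*)=0,\qquad H(x^*)\succ0,\qquad f_c(x^*)\le f_c(x_0).$$

*In that case, for every $\varepsilon\in(0,R/4]$, a point within distance $\varepsilon$ of $x^*$ is computed after $O(\log N)$ iterations of the base method and*

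$$O(N\log^4N)+\log_2\log_2(R/\varepsilon)$$

*further evaluations. In particular, this convergence occurs almost surely on the event A1.*

**Proof.** (a) Suppose that some Newton phase never stops. Its steps are summable, so $y^i$ converges and $g_c(y^i)=-H(y^i)s_c(y^i)\to0$. All but finitely many of the $y^i$ are then appended, and each has $\lambda(y^i)>0$. This gives (2).

Otherwise every stage is finite. A point appended in stage $t$ is either an iterate of the base method or satisfies $\|g_c\|\le2^{-t}$ and $\lambda>0$. Again (2) follows.

(b) Let $\tau,\mu,r$ be the values from Theorem 1(a), and put $T=\lceil\log_2(256N)\rceil$. The normalization of the constants gives

$$1/N\le r\le\mu\le\tau\le1,\qquad4R\le1/\mu\le N .$$

Stage $T$ therefore includes a quadruple with

$$Q'\in[2R,4R],\quad\tau'\in(\tau/2,\tau],\quad\mu'\in(\mu/4,\mu/2],\quad r'\in(r/8,r/4].$$

These values satisfy $2\mu'r'\le\tau'$ and $16\rho r'\le\mu'$, so Lemma 3 applies to them. Also $\mu'/\tau'\le\mu/\tau$ and $2^T\mu'r'^2\ge N\mu r^2$. Each term of (12) is thus still at most $\delta/3$.

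Regard all random draws as made in advance. Outside an event of probability at most $\delta$, A1 implies that this particular run succeeds. Assume from now on that A1 holds and that the run succeeds. By (4), its Newton phase would never stop. The algorithm therefore enters an endless phase at this run or at an earlier one.

Consider any Newton phase in the first $T$ stages, with parameters $\mu''$ and $r''$, and suppose that it passes the test at $i=3T$. Then $y^{3T}$ is a $(\hat\mu,\hat r)$-Newton point, where $\hat\mu=2^{-3T}\mu''$ and $\hat r=4^{-3T}r''$. We have

$$\hat r\le1\le R,\qquad\hat r/\hat\mu\le2^{-T}\le r\le1/(16\rho).$$

Lemma 1 applies at $y^{3T}$ with these values. By (4), all later tests are passed. The limit $x^*$ has the stated properties, and (5) holds with the index counted from $3T$. The convergence is quadratic because $H(x^*)\succ0$ and $H$ is Lipschitz near $x^*$.

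Consequently, each of these phases either stops within $3T$ steps or converges as claimed. Up to step $3T$ of the endless phase, the number of evaluations outside the base method is at most

$$\sum_{t=1}^T(2t+1)^4\,(3\cdot2^t+3T+2)=O(N\log^4N).$$

The remaining cost follows from (5). The algorithm does not depend on $\delta$, so letting $\delta\to0$ proves the last assertion. □

## 6. Examples

### 6.1. A random tilt does not make all minimizers well conditioned

The first example shows that Theorem 1 cannot be obtained from a polynomial bound on the conditioning of all critical points.

**Proposition 1.** *Let $n\ge2$, $x_0=0$, and let $c$ be uniform on $[-1,1]^n$. There is a smooth $f$ for which A1–A3 hold with $R,\rho,1/\sigma=O(\sqrt n)$ and $\Delta=O(n)$, and such that, for every $c\in[-1,1]^n$, the initial level set of $f_c$ contains a local minimizer with $\lambda\le12\cdot2^{-2n/3}$.*

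**Proof.** Fix a smooth $\chi:\mathbb R\to[-1,1]$ with $\chi(t)=\operatorname{sign}t$ for $|t|\ge1/2$. For $x=(t_1,\dots,t_{n-1},u)$, put

$$f(x)=\sum_{i<n}(t_i^2-1)^2+u^4-u\sum_{i<n}2^{-i}\chi(t_i).$$

We have $f_c(x)\ge\|x\|^2-O(n)$, and the third derivative of $f$ has norm $O(1+\|x\|)$. These facts give the orders of $R$, $\Delta$ and $\rho$. Assumption A3 holds with $\sigma=2/\sqrt n$.

Choose signs $e_i$ such that $\beta=c_n-\sum_{i<n}2^{-i}e_i$ satisfies $|\beta|\le2^{1-n}$. On the region where $3/4\le e_it_i\le5/4$ for all $i$,

$$f_c(x)=\sum_{i<n}\big[(t_i^2-1)^2-1+c_it_i\big]+u^4+\beta u .$$

Each bracket is strictly convex there and is nonpositive at $t_i=e_i$. Its minimizer is interior, because the derivative of $(t^2-1)^2$ is below $-1$ at $3/4$ and above $1$ at $5/4$.

The function $u^4+\beta u$ has a nonpositive minimum. Its second derivative at the minimizer is $12(|\beta|/4)^{2/3}\le12\cdot2^{-2n/3}$. □

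### 6.2. The curvature bound for Gaussian tilts is sharp

The second example shows that the value of $\mu$ in Theorem 1(b) is optimal up to an absolute constant, whatever method is used.

**Proposition 2.** *Let $n\ge1$, $R,\sigma>0$, $0<\delta\le1/8$, $x_0=0$ and $c\sim N(0,\sigma^2I)$. There is a strictly convex $f$ with Lipschitz Hessian such that, with probability greater than $\delta$, A1 holds and the only critical point of $f_c$ has $\lambda=16\delta\sigma/(\sqrt nR)$.*

**Proof.** Let $\nu=16\delta\sigma/(\sqrt nR)$ and $\ell=R/(2\sqrt n)$. For $M>0$ define

$$f(x)=\frac\nu2\|x\|^2+M\sum_{i=1}^n\max\{|x_i|-\ell,0\}^3 .$$

If $\|x\|>R$, the distance from $x$ to $[-\ell,\ell]^n$ is at least $\|x\|/2$, and so $f(x)\ge M\|x\|^3/(8\sqrt n)$. Hence A1 holds whenever $\|c\|<MR^2/(8\sqrt n)$. For large $M$, this event has probability greater than $1-\delta$.

The minimizer of $f_c$ has $\lambda=\nu$ as soon as $|c_i|\le\nu\ell=8\delta\sigma/n$ for some $i$. These $n$ events are independent, and each has probability at least $3\delta/n$. Their union has probability at least $1-e^{-3\delta}\ge2\delta$. □

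## 7. Conclusions

For a randomly tilted problem with a bounded level set and a Lipschitz Hessian, the limits (2) can be strengthened to quadratic convergence to a strict local minimizer. With high probability, only polynomially many evaluations precede the quadratic phase. The RCS algorithm achieves this without knowing the constants, and it retains (2) whenever its base method does.

The minimizer found is one of the perturbed problem, and it need not be close to a minimizer of $f$. The complexity estimates are tail bounds and do not imply a polynomial expected cost. We do not claim that their exponents are optimal, and the algorithm has not been tested numerically.

The continuation is not monotone in $f_c$. It would be interesting to know whether a monotone linesearch can have the same smoothed behavior.
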